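# Transaction confirmation under fee-maximizing miners is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queueing models of Bitcoin usually give all transactions the same size, so that blocks are filled in order of fee. When sizes differ, a miner who maximizes the total fee solves a knapsack problem at every block. We study this queue with finitely many transaction types, independent Poisson arrivals, and i.i.d. light-tailed block-generation times. We prove that no algorithm decides whether a given fee gets a transaction confirmed in the long run.

The hard instances are overloaded, and their ordinary transactions have equal sizes and equal fees up to a factor $1\pm\varepsilon$. A smaller transaction meets one of two outcomes. Either an arbitrarily small fee confirms it in finite mean time, or, with probability tending to one, it is never confirmed even for almost a full ordinary fee. Telling these outcomes apart is the halting problem. We also give an explicit sufficient fee and show that, for small transactions, it is essentially the best worst-case guarantee an algorithm can offer. The main step shows that positive recurrence is undecidable for a single batch server that follows a fixed priority list of batches.

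## 1. Introduction

A Bitcoin transaction waits in the memory pool until a miner stores it in a block. Blocks have limited size, and miners keep the fees of the transactions they store. A user therefore needs to know which fees lead to confirmation, particularly for a micro payment, which can afford only a small fee.

Kasahara and Kawahara [1] studied this question with a batch-service priority queue in which a block holds $b$ transactions. In that model, one finds out whether a fee is enough by comparing the arrival rate of better-paying transactions with the capacity. The value of $b$ comes from dividing the block size by the mean transaction size. The data in [1], however, contain sizes from 62 to 999,657 bytes. With unequal sizes, the most profitable block depends on how the waiting transactions fit together.

In this paper, we ask what replaces the load criterion when every miner builds the most profitable block. We obtain three results.

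1. It is enough to pay the market-clearing fee rate on one's own size plus the size of one largest transaction (Theorem 1).
2. Below this level there is no computable criterion (Theorem 2). No algorithm distinguishes instances in which any small fee confirms a micro payment from instances in which almost a full ordinary fee does not.
3. Positive recurrence is undecidable for one batch server with independent Poisson inputs, infinite buffers, no routing, and a fixed priority list of batches (Theorem 3).

The first result is elementary. The second is the main result, and it is derived from the third. The negative results hold for every fixed block-generation time distribution with an exponential moment, and they let the number of types grow with the instance. Theorem 2 concerns exact fee maximization in an overloaded pool. It makes no claim about the greedy heuristics in deployed clients.

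Section 2 reviews related work, and Section 3 describes the model. Section 4 states the results and explains the construction. Section 5 concludes. The proofs are in the appendices.

## 2. Related Work

The batch-service approach of [1] has been developed in several directions. Huberman, Leshno and Moallemi [2] derive equilibrium fees, and Seo and Kim [3] treat general block-generation times. Both assume equal sizes. Gündlach et al. [4] approximate confirmation times by hitting times of a Cramér–Lundberg process. Babaioff and Nisan [5] allow unequal sizes and study worst-case welfare.

Queues that pack one bin per service were introduced by Coffman and Stolyar [6]. For their largest-first rule, Gamarnik [7] gives an algorithm that determines the stability condition to any prescribed accuracy. Under that rule, a type is affected only by types ranked above it. Fee maximization has no such ordering.

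Undecidability of stability goes back to Gamarnik [8], who treats constrained walks with deterministic transitions and generalized priority policies. Gamarnik and Katz treat deterministic multiclass networks [9] and the deterministic Skorokhod problem [10], each from a given initial state. They point out two obstacles to stochastic versions [10]: arbitrary initial states must be covered, and noise must be controlled forever.

The closest work in method is by Baeumer and Kresin [11], who overcome both obstacles for signed ReLU Hawkes processes. They build on Hooper's theorem on mortal machines [12], which was earlier applied to saturated linear systems in [13]. Our Lemma 1 belongs to this line and uses the stack encoding of [14]. We claim no novelty for these ideas, and we include a proof of the exact version we need.

Our contribution is to carry out such a computation in a queue whose arrivals cannot be influenced and whose only action is to remove a maximum-fee set. We also borrow two standard devices. Our cycle of three timers is modeled on the spiral of Bernard and El Kharroubi [15] (see also the clock in [10]). Constraints are written into the digits of sizes, as in Karp's knapsack reduction [16].

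## 3. Model of Block Construction

Block-generation times are positive and i.i.d. with distribution $G$. We fix $G$ throughout and assume that it has mean one and a finite exponential moment. Exponential and constant times are both allowed.

An *instance* consists of an integer block size $B$ and finitely many types of *ordinary* transactions. Type $i$ has a positive integer size $s_i$, a positive integer fee $f_i$, and a rational arrival rate $\lambda_i$. Arrivals form Poisson processes, independent of each other and of the block times. Put $s_{\max}=\max_i s_i$.

At each block, the miner removes a set of waiting transactions with maximum total fee among the sets of total size at most $B$. Ties are broken by a fixed rule, on which no result depends.

We follow one additional *tagged* transaction with size $s<B$ and fee $f>0$. If it is issued just after block $k$, let $T_k\in\{1,2,\ldots,\infty\}$ be the number of blocks until its confirmation. By Wald's identity, $E[T_k]$ is also its mean confirmation time. We call the fee *sufficient* if, from every initial pool,
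$$\lim_{k\to\infty}\Pr\{T_k<\infty\}=1 .$$

For a vector $x$, we write $|x|$ for the $\ell_1$ norm, $\|x\|$ for the maximum norm, and $x^+$ for the coordinatewise positive part. The all-ones vector is $\mathbf 1$.

## 4. Queueing Analysis

### 4.1 A sufficient fee

For $r>0$, let $\rho(r)=\sum_{i:\,f_i>rs_i}\lambda_is_i$ be the load of the transactions that pay more than $r$ per byte.

**Theorem 1.** *Suppose that $\rho(r)<B-s$ and $f\ge r(s+s_{\max})$. Then $f$ is sufficient. Given that the waiting transactions paying more than $r$ per byte have total size $v$ at the time of issue,*
$$E[T_k]\le \frac{v+B-s}{B-s-\rho(r)} .$$

*Proof.* See Appendix A.1. ∎

In particular, every positive fee is sufficient if the total load is below $B-s$. The question therefore has content only near or above capacity.

### 4.2 Undecidability of confirmation

Let $\mathcal M$ be a two-counter machine started with both counters at zero. No algorithm decides whether $\mathcal M$ halts [17].

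**Theorem 2.** *Fix a rational $\varepsilon\in(0,1/2)$. From $\mathcal M$ one can compute an overloaded instance, an integer $L$, and a rational $\kappa_0>1$ with the following properties. All ordinary sizes and fees lie in $[(1-\varepsilon)L,(1+\varepsilon)L]$. For every initial pool and every tagged transaction with*
$$\varepsilon L\le s\le(1-\varepsilon)L,\qquad 0<f\le(1-\varepsilon)L,$$
*the following statements hold.*

*(a) If $\mathcal M$ halts, then $E[T_k]<\infty$ for all $k$, and $T_k$ converges in distribution to a finite random variable.*

*(b) If $\mathcal M$ does not halt, then $\Pr\{T_k=\infty\}\to1$.*

*Both statements remain true when all arrival rates are multiplied by a common factor in $[1,\kappa_0]$.*

*Proof.* See Appendix A.2. ∎

**Corollary.** *No algorithm decides whether a given fee is sufficient. Moreover, suppose an algorithm returns a sufficient fee for every instance and size. Then on some instance of Theorem 2, with $s=\varepsilon L$, it returns more than $(1-\varepsilon)L$, although arbitrarily small fees are sufficient there.*

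*Proof.* The first claim follows from (a) and (b). For the second, the algorithm must return more than $(1-\varepsilon)L$ whenever $\mathcal M$ does not halt. If it never did so for a halting machine, it would decide halting. ∎

For these instances and $s=\varepsilon L$, Theorem 1 with $r=(1+\varepsilon)/(1-\varepsilon)$ gives the sufficient fee $(1+O(\varepsilon))L$. Almost all of it is the surcharge $rs_{\max}$. Thus every safe fee estimator must sometimes charge essentially this whole surcharge when none of it is needed.

**Remark.** In these instances, almost surely all but finitely many blocks contain $b$ or $b-1$ ordinary transactions, for a fixed $b$. Their ordinary traffic is therefore an arbitrarily small relative perturbation of the equal-size model.

### 4.3 Priority queue with a list of batches

A *list queue* has $D$ types and a finite ranked list of batches in $\mathbb Z_+^D$. At each block, the server removes the highest-ranked batch that is entirely present. The vector $X(k)$ of queue lengths just after block $k$ is a Markov chain.

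**Theorem 3.** *From $\mathcal M$ one can compute a list queue, an integer $\lambda$, and a rational $\delta>0$ with the following properties. The server removes a nonempty batch whenever the pool is nonempty. If every type arrives at rate $\lambda+\theta$, where $0\le\theta\le\delta$, then:*

*(a) if $\mathcal M$ halts, the empty state is positive recurrent, and its mean hitting time from $x$ is $O(1+|x|^2)$;*

*(b) if $\mathcal M$ does not halt, the empty state is almost surely visited only finitely often, from every initial state.*

*Proof.* See Appendix B. ∎

The queue iterates a map $u\mapsto(Wu)^+$. If $\mathcal M$ halts, this map sends every vector to zero in a bounded number of steps. Otherwise it has an orbit that grows fast enough to outrun the noise. The server cannot move transactions between queues, so it adds to a queue by serving less than the arrival rate.

The main difficulty is that the server has no memory of which operation is in progress. Long queues can store this information, but a list can test a queue only by serving it. Fresh arrivals also make a drained queue look occupied. We therefore store the current operation in timers made of many parallel queues, which are rarely all occupied by accident.

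Such accidents still occur in a positive fraction of blocks, whereas the computation needs unbounded precision. We arrange that their only lasting effect on the data is a multiple of $\mathbf 1$, and we choose $W$ with $W\mathbf 1=0$.

## 5. Conclusion

We analyzed transaction confirmation when sizes differ and every block maximizes the total fee. A simple formula gives a sufficient fee, but sufficiency in general is undecidable, even when ordinary transactions are almost identical. Hence the load criterion of the equal-size model has no exact, computable extension to this setting.

Two questions remain open. Is confirmation undecidable for a fixed number of types? And is positive recurrence of the *whole* pool undecidable under fee maximization, when the load is below capacity? Theorem 3 answers the second question only for list queues.

## Appendix A. Proofs of Theorems 1 and 2

### A.1 Proof of Theorem 1

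Call an ordinary transaction *high* if it pays more than $r$ per byte. Suppose a block omits the waiting tagged transaction and contains at most $B-s$ bytes of high transactions. Delete its other transactions one at a time until $s$ bytes are free. Fewer than $s+s_{\max}$ bytes are deleted, so the lost fee is less than $f$. Inserting the tagged transaction then improves the block, a contradiction.

Hence each block before confirmation contains more than $B-s$ bytes of high transactions. For $T'=\min(T_k,m)$, Wald's identity gives
$$(E[T']-1)(B-s)\le v+\rho(r)E[T'].$$
Rearrange and let $m\to\infty$. ∎

### A.2 Proof of Theorem 2

**The instance.** Take the list queue of Theorem 3 and call its $D$ types the *core*. Let $y^1,\ldots,y^m$ be its nonzero batches in increasing rank, and put $b=1+\max_l|y^l|$. Add one *marker* type for each batch, and one *padding* type. Core types arrive at rate $\lambda$, and the added types at rate $2b$. Put $\kappa_0=1+\delta/\lambda$.

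Give each type a label in $\mathbb Z^D\times\mathbb Z\times\mathbb Z$:

| Type | Label |
|---|---|
| core type $i$ | ($i$th unit vector, $0$, $-1$) |
| marker $l$ | $(-y^l,\ 1,\ \lvert y^l\rvert-1)$ |
| padding | $(0,0,0)$ |

Let $g^*=(0,1,-1)$, and define
$$c(g)=(bm+1)\sum_{j=1}^{D+2} g_j(b^2+2)^{j-1}.$$
If $g\neq0$ is an integer vector with $\|g\|\le b^2$, then $c(g)$ has the sign of its last nonzero coordinate.

A type with label $g$ has size $L+c(g)$. Its fee equals its size, except that marker $l$ pays an additional $l$. The block size is $B=bL+c(g^*)$. Choose $R\ge |c(g)|+m$ for all labels and for $g^*$. Then choose $L$ so that $\varepsilon L$ is an integer larger than $(b+1)R$.

**The optimal block.** The choice of $L$ gives three facts.

- Any $b-1$ ordinary transactions fit together with the tagged one.
- No $b+1$ transactions fit, whether or not the tagged one is among them.
- A block with at most $b-1$ ordinary transactions pays less than $B$, even with the tagged one.

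A set of $b$ ordinary transactions has size exactly $B$ if and only if its labels sum to $g^*$. This means that it consists of one marker $l$, the batch $y^l$, and padding. It then pays $B+l$. Every other feasible set of $b$ ordinary transactions pays at most $B-(bm+1)+bm<B$.

Suppose that at least $b$ transactions of each added type are waiting. If the core is nonempty, some $y^l$ is present. The miner then serves the highest-ranked such batch and omits the tagged transaction.

If the core is empty, the labels of any $b$ waiting ordinary transactions have a nonnegative sum in the last coordinate, so they do not fit. The miner then takes $b-1$ of them together with the tagged transaction. Thus the core follows the list rule, and the tagged transaction is confirmed exactly when a block finds the core empty.

**The long run.** Call block $t$ *bad* if some added type has had fewer than $bt$ arrivals by then. This has probability $O(e^{-at})$ for some $a>0$. A block removes at most $b$ transactions, so the preceding description applies to every block that is not bad.

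Let $X^{(t)}$ be the list queue started from the core state at time $t$ and driven by the same arrivals. With probability $1-O(e^{-at})$, the core agrees with $X^{(t)}$ forever. The empty state has a self-loop, so a recurrent list queue is aperiodic. Letting $k\to\infty$ and then $t\to\infty$, Theorem 3 gives (b) and the convergence in (a).

Finally, suppose $\mathcal M$ halts. Let $H_t$ be the number of blocks after $t$ until a block finds $X^{(t)}$ empty. Given the past up to $t$, its mean is $O(1+|X^{(t)}(t)|^2)$. Considering the last bad block gives
$$E[T_k]\le E[H_k]+\sum_{t>k}E\big[(t+H_t);\ t\text{ is bad}\big].$$
Queue lengths at time $t$ have polynomially bounded fourth moments, so the sum converges by the Cauchy–Schwarz inequality. ∎

## Appendix B. Proof of Theorem 3

We use the following lemma, proved in Appendix C.

**Lemma 1.** *From $\mathcal M$ one can compute a rational $d\times d$ matrix $W_0$ with $W_0\mathbf 1=0$, and a rational $\eta\in(0,1)$, such that $\psi(z)=(W_0z)^+$ has the following properties on $\mathbb R_+^d$.*

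*(a) If $\mathcal M$ halts, then $\psi^N\equiv0$ for some $N$.*

*(b) Otherwise there are $z_0$ and $c>0$ such that every finite or infinite sequence starting at $z_0$ with $\|z_{k+1}-\psi(z_k)\|\le c\eta^k$ satisfies $\|z_k\|\ge c$ for all $k$.*

### B.1 Construction

Let $\omega_0$ be an integer that exceeds every absolute row sum of $W_0$ by at least 2. Choose an integer $\gamma\ge\omega_0^2\eta^{-3}$ such that $W=\gamma W_0$ is integral. Write $W=W^+-W^-$ entrywise, and put
$$\omega=\gamma\omega_0,\qquad K=10^6\omega,\qquad \lambda=2dK+2,\qquad \delta=\lambda^{-5}.$$

There are three *data banks* of $d$ types each, with contents $q=(q^1,q^2,q^3)$. There are also three *timers*, indexed modulo 3. Each timer consists of $n$ types called its *copies*, where $n\ge\lambda^2$ is fixed in Lemma 3. The *level* of a timer is the length of its shortest copy. Its *spread* is the longest length minus the shortest.

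A timer is *on* at a block if all its copies are nonempty just before service, and *off* otherwise. A block is *idle* if all timers are on, and *dark* if all are off. In every other case there is a unique $j$ with timer $j$ on and timer $j-1$ off, and we speak of a *$j$-block*.

If $x_i$ transactions of type $i$ are waiting, the server removes
$$y_i=\min(x_i,\lambda-v_i),$$
where $v$ is defined as follows.

Data types have $v_i=\lambda$ in an idle block and $v_i=0$ in a dark block. In a $j$-block, the *inputs* $i\in I_j$ have $v_i=-1$, and we put $e_i=y_i-\lambda\in[-\lambda,1]$. The other data types have $v=M_je$, as in this table.

| $j$ | Inputs $I_j$ | $v=M_je$ on the other banks |
|---|---|---|
| 1 | bank 1 | $v^2=W^-e^1,\quad v^3=W^+e^1$ |
| 2 | bank 2 | $v^1=0,\quad v^3=-e^2$ |
| 3 | banks 2 and 3 | $v^1=e^3$ |

Timer copies have $v_i=-2$, except that in a $j$-block the copies of timer $j+1$ have
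$$v_i=1+K\sum_{l\in I_j}e_l .$$

We always have $-\lambda^2\le v_i\le\lambda$, and every timer copy has capacity $\lambda-v_i\ge1$. In particular, a nonempty pool yields a nonempty batch.

**Lemma 2.** *This rule is a list queue.*

*Proof.* The batch $y(x)$ is unchanged if $x$ is truncated at $\lambda+\lambda^2$, so the set of batches is finite and computable. A timer is on in $y(x)$ exactly when it is on in $x$. Rank the batches first by the number of timers on, then by the total amount of inputs (zero for idle and dark blocks), and then by $|y|$. Break remaining ties arbitrarily.

Let $y'\le x$ be a batch other than $y=y(x)$. Every timer on in $y'$ is on in $y$, so $y'$ ranks lower unless the two sets of timers agree. If they agree, then $y'_i\le y_i$ on the inputs, so $y'$ ranks lower unless the inputs agree too. In that case all capacities agree, so $y'\le y$, and again $y'$ ranks lower. ∎

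### B.2 Fluctuations

From now on, $C$ and the constants in $O(\cdot)$ may depend on $\mathcal M$, $G$ and $\theta$. They need not be computable.

Let $\lambda+\theta+\xi_i(k)$ be the number of type-$i$ arrivals in the $k$th interval. Then
$$X_i(k)=\big(X_i(k-1)+v_i(k)+\theta+\xi_i(k)\big)^+ .$$
We call $N_i(t)=\sum_{k\le t}(v_i(k)+\theta+\xi_i(k))$ the *netput*. Solving the recursion gives
$$X_i(t)=\max\Big\{X_i(0)+N_i(t),\ \max_{u\le t}\big(N_i(t)-N_i(u)\big)\Big\}. \tag{1}$$
The total unused capacity up to $t$ equals $X_i(t)-X_i(0)-N_i(t)$, and it is at most $\max_{0\le u\le t}(-N_i(u))$.

Give each timer copy a *reference queue*, which starts empty, receives the same arrivals, and always has $v=-2$. A timer is *clean* if no copy exceeds its reference queue. It stays clean while its $v$ equals $-2$. A clean timer can be on only when all $n$ of its reference queues are nonempty before service. Let $p_n$ be the stationary probability of the latter event.

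**Lemma 3.** *One can compute $n\ge\lambda^2$ such that $p_n\le\delta$ for all $\theta\in[0,\delta]$.*

*Proof.* By monotonicity, we may raise the arrival rate to $\mu=\lambda+1$. Look backward from a block. Let $\Theta_l$ be the total length of the last $l$ intervals, and let $A(u)$ count the arrivals of one copy in the last $u$ time units. Its stationary reference queue is empty before service if $A(\Theta_{l+1})\le(\mu+1)l$ for all $l\ge0$.

Put $a=1+1/(2\mu)$ and $H=\sup_{l\ge0}(\Theta_{l+1}-al)$. Kingman's inequality [18] bounds the mean supremum of a negative-drift random walk by its step variance divided by twice its absolute drift. Hence $E[H]\le1+\mu\sigma^2$, where $\sigma^2$ is a fixed integer bound on the variance of $G$.

The queue is empty if $A(H+u)\le(\mu+1)u/a$ for all $u\ge0$. By the ballot theorem [19], a Poisson process of rate $\mu$ stays below the line through the origin of slope $\mu'>\mu$ with probability $1-\mu/\mu'$. Given the block times, our event therefore has probability $e^{-\mu H}/(2\mu+2)$, independently for the $n$ copies. Thus, for every $H_0>0$,
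$$p_n\le\frac{1+\mu\sigma^2}{H_0}+\Big(1-\frac{e^{-\mu H_0}}{2\mu+2}\Big)^n .$$
Choose $H_0$ and then $n$. ∎

Consider the following centered processes:

- for each type, $\sum_{k\le t}\xi_i(k)$;
- for each timer, the number of blocks up to $t$ that find all its reference queues nonempty, minus $p_nt$.

Each has 48th moment $O(t^{24})$. For the first kind, this is the usual moment bound for i.i.d. sums. For the second, decompose at the times when all $n$ reference queues are empty. The cycle lengths have an exponential moment, because the sum of the exponentials of a small multiple of the queue lengths is a geometric Lyapunov function.

Given $h\ge1$, let $\nu$ be the first time $t$ at which one of these processes exceeds $(h+t)^{2/3}$ in absolute value. Then $\Pr\{\nu=t\}\le C(h+t)^{-8}$. By the Cauchy–Schwarz inequality,
$$E\big[\,h+\nu+(\text{number of arrivals up to }\nu);\ \nu<\infty\big]\to0\qquad(h\to\infty). \tag{2}$$

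*All pathwise statements below concern times before $\nu$.* Let $\Delta\ge2(h+t)^{2/3}$ be an integer. On every interval of $u$ blocks within $[0,t]$:

- each sum of $\xi_i$ is at most $\Delta$ in absolute value, so each reference queue is at most $\Delta$;
- a timer that stays clean is on at most $\delta u+\Delta$ times;
- the spread of a timer grows by at most $2\Delta$, by (1), because its copies share the same $v$.

To handle large initial spreads, let $\Phi(x)$ be the sum of $(x_i-x_{i'})^2$ over all pairs of copies of the same timer. Arrivals raise $\Phi$ by a constant $c_0$ per block in conditional mean. Service never increases any of its terms. Let $Y(t)$ be the total decrease of $\Phi$ caused by service up to $t$. For every bounded stopping time $\tau$,
$$E[\Phi(X(\tau))]=\Phi(X(0))+c_0E[\tau]-E[Y(\tau)]. \tag{3}$$

### B.3 One phase

If timer $j$ has level $z$, its *handover* consists of the next $z+7\Delta$ blocks.

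**Lemma 4.** *Suppose timer $j+1$ is on throughout the handover of timer $j$. If timer $j$ starts with spread at most $5\Delta$, it is clean at the end. Otherwise $Y$ increases by at least $\Delta^2$.*

*Proof.* There is no $(j-1)$-block, so timer $j$ has $v=-2$ throughout. In the first case, every copy reaches zero and afterwards stays below its reference queue.

In the second case, take the least $t$ with $(2-\theta)t\ge z+2\Delta$. During the first $t$ blocks, the initially shortest copy leaves at least $\Delta$ units of capacity unused, while the initially longest copy stays at or above $\Delta$. A block in which the former leaves $a$ units unused reduces their squared difference by at least $2a\Delta$. Summing proves the claim. ∎

We call the second case a *spill*. A timer that has once been clean has spread at most $3\Delta$, so it never spills later.

A *$j$-checkpoint* is a time $t_0$ at which timer $j-1$ is clean. At a checkpoint, let $Z$ and $z$ be the levels of timers $j$ and $j+1$, and put
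$$\Delta=\lceil2(h+t_0+Z)^{2/3}\rceil .$$
The checkpoint is *regular* if $Z\ge C_0\Delta$. Here $C_0$ is so large that each $O(\Delta)$ term in B.3 and B.4 is at most $\delta Z$. *Phase $j$* consists of $t_1=\lfloor Z/(2-\theta)\rfloor$ blocks followed by the handover of timer $j$.

**Lemma 5.** *From a regular $j$-checkpoint with data $q$, phase $j$ lasts between $Z/3$ and $Z$ blocks. The pool is never empty during the phase, and Lemma 4 applies to its handover.*

*Unless there is a spill, the phase ends at a $(j+1)$-checkpoint, with level $Z'$ and data $q'$, at which all copies of the other two timers are $O(\Delta)$. Moreover, there are $P\in[Z/3,2Z/3]$ and $o\in[0,\lambda^{-4}Z]$ such that, with $w_i=\min(P,q_i+o)$ for $i\in I_j$,*
$$q_i'=\begin{cases}q_i+o-w_i+O(\Delta),& i\in I_j,\\ \big(q_i+o+(M_jw)_i\big)^++O(\Delta),& i\notin I_j,\end{cases} \tag{4}$$
$$Z/3\le Z'-z-K\sum_{i\in I_j}w_i\le0.55\,Z. \tag{5}$$

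*Proof.* Count time from the checkpoint. Let $P(t)$ and $J(t)$ be the numbers of $j$-blocks and idle blocks up to $t$. For an input $i$, let $w_i(t)$ be the sum of $e_i$ over these $j$-blocks.

*The timers.* Consider $t\le t_1$ such that timer $j$ has been on at every block so far. There has been no $(j+1)$-block, so timer $j-1$ is still clean. It is on in every block that is not a $j$-block. Hence at most $\delta u+\Delta$ of any $u$ consecutive blocks are not $j$-blocks.

The sum $w_i(t)$ equals $P(t)$ minus the capacity that input $i$ left unused in $j$-blocks. The bound following (1) gives
$$w_i(t)\ge-\lambda^2(\delta t+\Delta)-\Delta.$$
Each copy of timer $j+1$ therefore has netput at least
$$t-(3+\lambda^3)\delta t-O(\Delta)\ge t/2-O(\Delta).$$
So timer $j+1$ is on after the first $O(\Delta)$ blocks, and only $O(\Delta)$ blocks are $(j-1)$-blocks. Consequently each copy of timer $j$ has netput $-(2-\theta)t+O(\Delta)$, and timer $j$ stays on until time $t_1-O(\Delta)$.

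At time $t_1$, timer $j$ has level $O(\Delta)$ and timer $j+1$ has level at least $Z/5$. The handover thus lasts $O(\Delta)$ blocks, and timer $j+1$ is on throughout it. Timer $j-1$ is clean except possibly in the last $O(\Delta)$ blocks of the phase. This proves all assertions except (4) and (5).

*The data.* All but $O(\Delta)$ blocks of the phase are $j$-blocks or idle. Put $o(t)=\lambda J(t)+\theta t$. An input has netput $o(t)-P(t)+O(\Delta)$, which rises by at most $O(\Delta)$ on any interval. By (1), the input itself rises by at most $O(\Delta)$ on any interval, and
$$X_i(t)=\big(q_i+o(t)-P(t)\big)^++O(\Delta).$$
Counting arrivals and departures also gives $X_i(t)=q_i+o(t)-w_i(t)+O(\Delta)$. Hence
$$w_i(t)=\min\big(P(t),\,q_i+o(t)\big)+O(\Delta).$$

Every other data type has netput $o(t)+(M_jw(t))_i+O(\Delta)$. Except for bank 3 in phase 2, this is always at least $-O(\Delta)$, so only $O(\Delta)$ capacity is unused. For bank 3 in phase 2, the netput equals the change in the corresponding input up to $O(\Delta)$, so it rises by at most $O(\Delta)$ on any interval. In both cases (1) gives (4), where $P$ and $o$ are the final values of $P(t)$ and $o(t)$.

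Finally, at the end time $t$ of the phase,
$$Z'=z+P-2J(t)+\theta t+K\sum_{i\in I_j}w_i+O(\Delta).$$
Since $t=Z/(2-\theta)+O(\Delta)$ and $J(t)\le\delta t+O(\Delta)$, this gives (5) and the ranges of $P$ and $o$. ∎

A phase lasts at least $Z/3$ blocks, so the $\Delta$ of an earlier checkpoint is at most a constant times that of any later one.

Put $m=\min(Z/3,\max_{i\in I_j}q_i)$. Then $m\le\max_iw_i\le2m+o$, and Lemma 5 yields
$$Z/3+Km\le Z'\le z+0.56Z+2\lambda m,\qquad \|q'-q\|\le2\omega m+\lambda^{-3}Z. \tag{6}$$

### B.4 One cycle

A *cycle* consists of phases 1, 2 and 3. A 1-checkpoint is *settled* if $\|q\|\le10^{-3}Z$.

**Lemma 6.** *Consider a cycle from $(q,Z)$ to $(\hat q,\hat Z)$ whose phases start at regular checkpoints and do not spill.*

*(i) We have $\|\hat q-q\|\le4\cdot10^{-5}\hat Z$. Either $\hat Z\ge4000Z$, or the final checkpoint is settled.*

*(ii) If the initial checkpoint is settled, so is the final one. In that case, for some $0\le o\le15\lambda^{-4}\hat Z$,*
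$$\hat q=\big((Wq^1+q^3-q^2)^++o\mathbf 1,\ 0,\ 0\big)+O(\Delta),$$
*where $\Delta$ is the largest value used in the cycle.*

*(iii) If $z=O(\Delta)$ initially, then $\hat Z\le Z/4+\lambda^3\|q\|$.*

*Proof.* (i) By (6), each phase has $Z\le3Z'$ and $\|q'-q\|\le3\cdot10^{-6}Z'$. The three changes of $q$ therefore add up to at most $4\cdot10^{-5}\hat Z$. The largest coordinate of $q$ is an input in some phase, and that phase starts with level at least $Z/9$. Hence
$$\hat Z\ge\frac K9\min\Big(\frac Z{27},\ \|q\|-4\cdot10^{-5}\hat Z\Big).$$
So either $\hat Z\ge4000Z$ or $\|q\|\le5\cdot10^{-5}\hat Z$. In the latter case the final checkpoint is settled.

(ii) Both alternatives in (i) preserve settledness. At the start of each phase, the data are at most $10^{-2}$ times the current level, so $w_i=q_i+o$ in (4). Let $o_j$ be the value of $o$ in phase $j$, and omit $O(\Delta)$ terms.

Phase 1 empties bank 1. It leaves bank 3 minus bank 2 equal to
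$$q^3-q^2+W(q^1+o_1\mathbf 1)=Wq^1+q^3-q^2.$$
Phase 2 empties bank 2, leaves the positive part of this vector in bank 3, and leaves $o_2\mathbf 1$ in bank 1. Phase 3 moves bank 3 to bank 1 and adds $2o_3\mathbf 1$. Finally, $o_2+2o_3\le(9+6)\lambda^{-4}\hat Z$.

(iii) By (6), each phase has $Z'\le0.6Z+2\lambda\|q\|$ and $\|q'\|\le3\omega\|q\|+\lambda^{-3}Z$. Apply these three times and use $\lambda\ge10^6\omega$. ∎

Let $(q_k,Z_k)$, $k\ge0$, be consecutive settled checkpoints, and put $u_{k+1}=(Wq_k^1+q_k^3-q_k^2)^+$. For $k\ge1$, Lemma 6 gives
$$q_k=(u_k+o\mathbf 1,0,0)+O(\Delta),\qquad 0\le o\le15\lambda^{-4}Z_k. \tag{7}$$
Since $W\mathbf 1=0$, it follows that, as long as the checkpoints are regular,
$$u_{k+1}=\gamma\psi(u_k)+O(\Delta),\qquad Z_{k+1}\le Z_k/2+\lambda^3\|u_k\|. \tag{8}$$

### B.5 The machine does not halt

Take $z_0$ and $c$ from Lemma 1, and let $h$ be large. From the empty state, the first interval has positive probability of bringing exactly the following arrivals: $\lceil hz_0\rceil$ to bank 1, and $\lceil2000h\|z_0\|\rceil$ to each copy of timer 1. Restart time after that block. We are at a settled checkpoint, and (7) holds with $u_0=hz_0$. All spreads are zero, so no spill occurs before $\nu$.

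Suppose $\nu=\infty$, which has positive probability by (2). Put $z_k=u_k/(h\gamma^k)$. We show by induction that all checkpoints are regular and that $\|z_{k+1}-\psi(z_k)\|\le c\eta^k$.

Assume this for the cycles before cycle $k$. Then $c\le\|z_l\|\le C\omega_0^l$ for $l\le k$. By (6) and (8), the timer levels and the elapsed time through cycle $k$ are $O(h\gamma^k\omega_0^k)$. Since $\gamma\ge\omega_0^2\eta^{-3}$,
$$\Delta=O\big((h\gamma^k\omega_0^k)^{2/3}\big)=h\gamma^k\cdot O(h^{-1/3}\eta^k),$$
uniformly in $k$.

For large $h$, settledness and (7) give $Z_k\ge ch\gamma^k$. A phase divides the level by at most 3, so all three phases of cycle $k$ start at regular checkpoints. By (8), the next error is $O(h^{-1/3}\eta^k)$, which is at most $c\eta^k$. This completes the induction.

The phases therefore continue forever, and the pool never empties. The empty state is transient, which proves Theorem 3(b).

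### B.6 The machine halts

Put $V(x)=\Phi(x)+\Lambda|x|$, with $\Lambda$ chosen below. For every initial state $x$ outside a finite set, we construct a bounded stopping time $\tau\ge1$ such that
$$\Gamma=\Lambda\big(|x|-|X(\tau)|\big)+Y(\tau)-(c_0+1)\tau$$
has nonnegative mean. By (3), this gives
$$E[V(X(\tau))]\le V(x)-E[\tau]. \tag{9}$$

Let $h$ be the largest of the three timer levels in $x$. The constants $\Lambda,h_0,h_1,h_2$ are chosen large, in this order.

**Case 1: $h\ge h_0$, and some level is below $\lambda^{-6}h$.** Some timer $j$ then has level $Z\ge\lambda^{-3}h$, while timer $j-1$ has level at most $\lambda^{-3}Z$. Run the handover of timer $j-1$ with $\Delta=\lceil2(2h)^{2/3}\rceil$. Since $v\ge-\lambda^2$, timer $j$ stays above $Z/2$, so Lemma 4 applies.

We first describe what follows if neither a spill nor $\nu$ intervenes. After at most two phases we reach a 1-checkpoint. Its level is of order $h$, the elapsed time is $O(h)$, and the data are $O(|x|)$.

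By Lemma 6(i), each cycle that ends unsettled multiplies the level by at least 4000. At an unsettled checkpoint we therefore have
$$10^{-3}Z<\|q\|\le C|x|+5\cdot10^{-5}Z,$$
so $Z=O(|x|)$. By (6), a cycle multiplies the level by at most a constant. Hence we reach a settled checkpoint with level $O(|x|)$.

From there, run $N+1+N_1$ cycles, with $N$ as in Lemma 1. Since $\psi$ is Lipschitz and $\psi^N\equiv0$, (8) gives $u_k=O(\Delta)$ for $k\ge N+1$. For large $h_0$, it follows that $Z_{k+1}\le0.6Z_k$ for these $k$. At these checkpoints the data are settled and all spreads are $O(\Delta)$, so $|X|\le CZ_k$. Also $Z_{N+1}=O(|x|)$. We can thus fix $N_1$ so that the final state has $|X|\le|x|/2$.

Throughout this schedule, the level at a checkpoint is at least a constant multiple of $h$ plus the elapsed time. Indeed, the level grows geometrically in all but a bounded number of cycles, and a phase divides it by at most 3. Therefore $\Delta/Z=O(h^{-1/3})$. This justifies, successively, the regularity of every checkpoint and the absorption of the $O(\Delta)$ terms.

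Let $\tau$ be the first of three times: the end of the schedule (*success*), the end of a handover that spills, and $\nu$. Then $\tau\le C_1|x|$, with $C_1\ge1$ independent of $h_0$. Put $\Lambda=4(c_0+1)C_1$.

- On success, $\Gamma\ge\Lambda|x|/4$.
- On a spill, $Y(\tau)\ge\Delta^2\ge(h+\tau)^{4/3}$ and $|X(\tau)|\le|x|+C(h+\tau)$. So $\Gamma\ge1$ for large $h_0$.
- By (2), the probability of $\{\tau=\nu\}$ and its negative contribution to $E[\Gamma]$ tend to zero as $h_0\to\infty$, uniformly in $x$.

Thus $E[\Gamma]\ge0$.

**Case 2: $h\ge h_0$, and all levels are at least $\lambda^{-6}h$.** Take $\tau=\min(\nu,\lfloor\lambda^{-6}h/3\rfloor)$. If $\tau<\nu$, all blocks are idle and no timer capacity is unused. Since $n\ge\lambda^2$,
$$|X(\tau)|-|x|=\big(3d(\lambda+\theta)-3n(2-\theta)\big)\tau+O(h^{2/3})\le-\tau .$$
Then $\Gamma\ge1$, and (2) again gives $E[\Gamma]\ge0$.

**Case 3: $h<h_0$, and some timer copy has length at least $h_1$.** Take $\tau=h_0$. With a probability $p>0$ independent of $h_1$, nothing arrives in these blocks. In the last block, the shortest copy of that timer then leaves capacity unused, while the longest retains at least $h_1-Ch_0$ transactions. Hence $E[Y(\tau)]\ge p(h_1-Ch_0)$. The other terms of $E[\Gamma]$ are bounded below independently of $h_1$, so $E[\Gamma]\ge0$ for large $h_1$.

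**Case 4: all timer copies are shorter than $h_1$.** With a probability $p'>0$, the first interval brings exactly $h_2$ arrivals to each copy of timer 1 and nothing else. For large $h_2$, the resulting state falls under Case 1. Its spreads are below $h_1\le\Delta$, so no spill can occur, and success has probability at least $1/2$.

On this event, continue as in Case 1. Otherwise stop after one block. Then $E[\Gamma]\ge p'\Lambda|x|/8-C'$ for a constant $C'$. This is nonnegative for all but finitely many $x$.

This proves (9) outside a finite set. Iterating (9), the mean time to reach that set is at most $V(x)=O(1+|x|^2)$. From any state of the set, a bounded run of blocks without arrivals empties the pool. Such a run has probability bounded below, and the mean of $V$ after that many blocks is bounded. Repeated trials prove Theorem 3(a). ∎

## Appendix C. Proof of Lemma 1

### C.1 A stack machine

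A *stack machine* has finitely many stacks over a finite alphabet. A partial table assigns to each tuple $\alpha$ of top symbols a tuple of words, of length at most $\ell$, that replace those symbols. The machine stops where the table is undefined. Its finite control is kept on one of the stacks.

Following Hooper's idea of recursive restarts [12], we build a stack machine with two properties.

- If $\mathcal M$ halts, every configuration, including those with infinite stacks, stops within a common bound.
- Otherwise, some finite configuration runs forever without emptying a stack.

Store a number as a run of ones above a delimiter. An infinite run, or a run above a special symbol $\infty$, represents infinity, which is unchanged by increments and decrements. An illegal operation stops the machine. The machine executes the following procedure, whose argument is passed by reference.

> **Run**($\beta$)
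> 1. Create a local counter $i=0$ and a local copy of the initial configuration of $\mathcal M$.
> 2. While $\beta>0$: decrement $\beta$; call Run($i$); increment $i$; advance the local copy by one step. If that copy halts, stop the whole machine.
> 3. While $i>0$: decrement $i$; call Run($i$); increment $\beta$; decrement each positive counter of the local copy.
> 4. Discard the local variables, whose counters must be zero, and return.

The counters $i$ of successive recursion levels alternate between two stacks, so that $i$ and $\beta$ are both on top. Further stacks hold the local copies and the return addresses.

By induction on a finite argument $\beta$, a call either stops the machine because $\mathcal M$ halts, or returns with its argument and all older data restored. If $\mathcal M$ does not halt, Run($\infty$) is the required infinite run.

Suppose that $\mathcal M$ halts in $N_0\ge1$ steps. A call with argument at least $N_0$, possibly infinite, then stops the machine. Assume that some configuration with infinite stacks runs forever. Every call made during this run has argument below $N_0$, and therefore returns. Apart from these calls, the run executes the recursion levels inherited from the initial configuration, one after another.

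Each inherited level returns. Indeed, every pass of line 2 increases $i$, every pass of line 3 decreases it, and every pass calls Run($i$) with $i<N_0$.

Let $i_r$ be the value of $i$ when the $r$th inherited level is resumed. The next instruction increases $i+\beta$ by one, and later complete passes preserve this sum. The level returns with $i=0$, and its final $\beta$ is $i_{r+1}$. Hence $i_{r+1}\ge i_r+1$. Eventually $i_r>N_0$, and that level makes a call with argument at least $N_0$. This is a contradiction.

So every configuration stops. Compactness of the space of infinite stack contents gives a common bound.

### C.2 A piecewise linear map

Let the alphabet be $\{1,\ldots,A\}$ with $A\ge2$, and put $H=2A+1$. For a symbol $\sigma$, define
$$\pi_\sigma(t)=(t+2\sigma-1)/H.$$
For a word $w$, let $\pi_w$ be the composition of these maps, with the top symbol outermost. The intervals $\pi_\sigma([0,1])$ lie in $[1/H,1-1/H]$ and are at least $1/H$ apart. Each number in $[0,1]$ decodes to a finite or infinite word: read the interval that contains it, apply the inverse map, and continue while possible.

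Suppose the table replaces $\alpha$ by $(w_j)_j$. Define the linear functions
$$F_{\alpha,j}(u,x)=u\,\pi_{w_j}\big(\pi_{\alpha_j}^{-1}(x_j/u)\big),$$
extended linearly to $u=0$, and the margin
$$m_\alpha(u,x)=\min_j\min\Big(x_j-\frac{2\alpha_j-1}{H}u,\ \frac{2\alpha_j}{H}u-x_j\Big).$$
On the nonnegative orthant, define $\varphi(u,a,x)=(u',a',x')$ by
$$u'=\min(u,a),\qquad a'=4H^2\sum_\alpha\big(\min(m_\alpha,a-u)\big)^+,$$
$$x_j'=\min\Big(u,\ \sum_\alpha\big(F_{\alpha,j}-H^2(-m_\alpha)^+\big)^+\Big).$$
The sums run over the domain of the table.

If $a'>0$, then $a>u>0$ and $m_\alpha>0$ for exactly one $\alpha$. Every other $\alpha'$ has $m_{\alpha'}\le-u/H$ and $F_{\alpha',j}\le Hu$, so its terms vanish. Thus $u'=u$, and $\varphi$ performs one correct step on the words decoded from $x/u$.

If $a'=0$, two further applications of $\varphi$ give zero. If $\mathcal M$ halts, the number of consecutive correct steps is bounded, so some power of $\varphi$ vanishes identically.

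Suppose $\mathcal M$ does not halt. Let $w_{k,j}$ be the content of stack $j$ at step $k$ of the infinite run. Start from $u=1$, $a=2$ and $x_j=\pi_{w_{0,j}}(1/2)$. Allow an error of size at most $c\eta^k$ at step $k$, where $\eta=H^{-\ell}/2$. For small $c$, we claim that at every step
$$|u-1|\le2c,\qquad a-u\ge\tfrac12,\qquad x_j/u=\pi_{w_{k,j}}(\zeta_{k,j})\ \text{ with }\ |\zeta_{k,j}-\tfrac12|\le\tfrac14 .$$

These conditions give $m_\alpha\ge u/H^2$ for the correct $\alpha$, and hence $a'\ge4u$. An exact step preserves $u$ and each $\zeta_{k,j}$. Stack lengths are at most $\ell k+O(1)$, so the error at step $k$ changes $\zeta_{k,j}$ by $O(c\eta^kH^{\ell k})=O(c2^{-k})$. These changes sum to $O(c)$, which proves the claim. In particular, the perturbed orbit stays away from zero.

### C.3 Reduction to one matrix

Since $\min(p,q)=p-(p-q)^+$, the map $\varphi$ is built from rational linear maps and positive parts. Carry each signed intermediate value $t$ as the pair $(t^+,(-t)^+)$. This writes $\varphi$ as a composition of layers $z\mapsto(W_lz)^+$, $l=1,\ldots,p$.

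Arrange $p$ groups of coordinates in a ring, and let layer $l$ map group $l$ to group $l+1$. The result is a single map $\psi(z)=(W_0z)^+$. If a power of $\varphi$ vanishes, so does a power of $\psi$. This proves (a).

For (b), place the starting point of C.2 in group 1 and follow it around the ring. The layers are Lipschitz, so the errors in the $k$th revolution amount to an error $O(c\eta^k)$ in one step of $\varphi$. For small $c$, the norm is therefore bounded below after each revolution. A finite sequence can be continued without errors to the end of a revolution, so the Lipschitz bound gives a lower bound at intermediate times too. Decreasing $c$ gives (b).

Finally, replace $W_0$ by
$$\begin{pmatrix}W_0&-W_0\mathbf 1\\0&0\end{pmatrix},$$
whose rows sum to zero. After one step, the new coordinate is zero, or at most the allowed error. Hence (a) and (b) persist, with a larger $N$ and a smaller $c$. ∎
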